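\documentclass[a4paper,3p]{elsarticle}
\usepackage{mathtools,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\dqd}{dqd}
\DeclareMathOperator{\adj}{adj}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Errev}{\mathrm{Err}_{\mathrm{ev}}}
\newcommand{\eps}{\bm\epsilon}

\begin{document}

\title{Lower bounds for rational isospectral transformations from a matrix pencil to a positively factored tridiagonal matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kobayashi, Maeda and Tsujimoto transformed a pencil of two bidiagonal matrices of order $N$ into an isospectral tridiagonal matrix without subtraction. We show that every rational map from such pencils with positive parameters to isospectral, positively factored tridiagonal matrices has worst-case componentwise condition number $\Omega(N^2)$, and that their map attains this order. Every subtraction-free algorithm without branching for such a map needs $\Omega(N\log N)$ operations. In the standard model of rounding, the worst-case error of their bidiagonal algorithm is $\Theta(N^3)$ units of roundoff, while that of their tridiagonal algorithm on the same pencils is $\Theta(N^4)$. The upper bounds extend to Hessenberg--bidiagonal pencils, where replacing one denominator improves the error bound by a factor of order $N$.
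\end{abstract}

\maketitle

\section{Introduction}

A sparse generalized eigenvalue problem can sometimes be turned into an equally sparse standard one by finitely many arithmetic operations. Kobayashi, Maeda and Tsujimoto~\cite{KMT} gave three algorithms of this kind, for bidiagonal--bidiagonal, tridiagonal--bidiagonal and Hessenberg--bidiagonal pencils. We call them Algorithms~1, 2 and~3, as in the arXiv version of~\cite{KMT}. They involve no subtraction, from which it is concluded there that positive data suffer no loss of digits. Cancellation is indeed excluded, but errors can still be accumulated and amplified. We determine how large they can become, and whether another choice among the many isospectral matrices could do better.

Fix $\eps=(\epsilon_0,\dots,\epsilon_{N-2})\in\{0,1\}^{N-1}$, and put $\eta_n\coloneqq\sum_{j<n}\epsilon_j$ and $\eta\coloneqq\eta_{N-1}$. For a positive array $z=(q_0,e_0,q_1,\dots,e_{N-2},q_{N-1})$, let
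\begin{equation*}
R\coloneqq\begin{pmatrix}q_0&1\\&q_1&\ddots\\&&\ddots&1\\&&&q_{N-1}\end{pmatrix},\quad
L_{\eps}\coloneqq\begin{pmatrix}1\\-\epsilon_0e_0&1\\&\ddots&\ddots\\&&-\epsilon_{N-2}e_{N-2}&1\end{pmatrix},\quad
p(x)\coloneqq\det(xL_{\eps}-L_{\eps^*}R),
\end{equation*}
where $\eps^*\coloneqq\eps-(1,\dots,1)$. For $\eps=(1,\dots,1)$ the pencil $(L_{\eps^*}R,L_{\eps})$ is bidiagonal--bidiagonal. For $\eps=\bm0$ it is a single, positively factored tridiagonal matrix.

An \emph{isospectral transformation} is any map $\Phi\colon z\mapsto(\hat q_0,\hat e_0,\dots,\hat q_{N-1})$ of $\mathbb R_{>0}^{2N-1}$ into itself such that the tridiagonal matrix $\hat T$ of the array $\Phi(z)$ has characteristic polynomial $p$. Its \emph{condition number} is
\begin{equation*}
K(\Phi)\coloneqq\sup_{z\ne z'}\frac{\rho(\Phi(z),\Phi(z'))}{\rho(z,z')},\qquad \rho(z,z')\coloneqq\max_i\left|\log\frac{z_i}{z_i'}\right|.
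\end{equation*}
An \emph{algorithm} is a fixed sequence of real arithmetic operations, without branching, that can be executed on every positive input. It is \emph{subtraction-free} if it uses only $+$, $\times$, $/$ and positive constants, as in~\cite{FGK}.

We use the standard model of rounding in logarithmic form. Each operation multiplies its exact result by $\exp\delta$, where $\delta\in[-u,u]$ is arbitrary, and there is no overflow or underflow. Let $\Err$ be the supremum, over all positive inputs and all $\delta$, of the distance $\rho$ between the computed and the exact output. Let $\Errev$ be the same supremum for the ordered eigenvalues of these two outputs.

In Section~\ref{sec:bi}, we construct bidiagonal--bidiagonal pencils on which the rounding errors of Algorithms~1 and~2 first add up and are then amplified.

In Section~\ref{sec:tri}, which contains the main result, we allow an arbitrary rational isospectral transformation $\Phi$, with or without subtraction. We prove the following.
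\begin{itemize}
\item For every $\eps$, we have $K(\Phi)\ge\eta^2/192-N/3$. The eigenvalues themselves have condition number at most $2N-1$.
\item If $\eps=(1,\dots,1)$ and $K(\Phi)<\infty$, every algorithm for $\Phi$ needs $\frac12N\log_2N-O(N)$ multiplications and divisions. Subtraction-free algorithms always have $K(\Phi)<\infty$.
\end{itemize}

In Section~\ref{sec:hes}, we prove upper bounds for Hessenberg--bidiagonal pencils. For $\eps=(1,\dots,1)$, the three sections together give the following orders.
\begin{center}
\begin{tabular}{lcc}
\hline
&$\Err/u$&$\Errev/u$\\\hline
Algorithm 2&$\Theta(N^4)$&$\Theta(N^3)$\\
Algorithm 1&$\Theta(N^3)$&$\Theta(N^2)$\\
best subtraction-free algorithm (any $\Phi$, any cost, $u\to0$)&$\Theta(N^2)$&not determined\\\hline
\end{tabular}
\end{center}

The closest earlier results are upper bounds for particular algorithms. Fernando and Parlett~\cite{FP} proved mixed relative stability of one differential qd (dqd) step, and we use their method in Section~\ref{sec:round}. Related analyses concern the discrete hungry Toda equation~\cite{FYIIN}, the reconstruction of Jacobi matrices~\cite{Laurie} and totally nonnegative matrices~\cite{Koev}. Deift, Demmel, Li and Tomei~\cite{DDLT} showed that relative perturbations of the zero-shift QR iterates grow at most linearly with the number of steps. The estimate~\eqref{eq:sens} below is an analogue of this. Transformations between different $\eps$ were also studied as cluster transformations in~\cite{GSV}. We know of no earlier lower bound that covers all choices of the isospectral matrix.

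\section{Loss of digits for bidiagonal--bidiagonal matrix pencil}\label{sec:bi}

\subsection{Sequence of dqd steps}

Let $\eps=(1,\dots,1)$. Starting from $q_n^{(0)}=q_n$ and $e_n^{(0)}=e_n$, Algorithm~1 computes
\begin{equation}\label{eq:alg1}
f_n^{(k)}=q_n^{(k)}+e_n^{(k)},\quad
q_{n+1}^{(k+1)}=q_n^{(k)}\frac{f_{n+1}^{(k)}}{f_n^{(k)}},\quad
e_n^{(k+1)}=e_n^{(k)}\frac{f_{n+1}^{(k)}}{f_n^{(k)}},\quad n=0,\dots,N-2,
\end{equation}
with $f_{N-1}^{(k)}=q_{N-1}^{(k)}$ and $q_0^{(k+1)}=f_0^{(k)}$. It returns $\hat q_n=f_n^{(n)}$ and $\hat e_n=e_n^{(n+1)}$. Algorithm~2 differs only in the last denominator of~\eqref{eq:alg1}, where it uses the equal quantity $q_n^{(k+1)}+e_{n-1}^{(k+1)}$, with $e_{-1}^{(k+1)}=0$.

The dqd step sends an array $(q_0,e_0,q_1,\dots)$ of odd length to $(q_0',e_0',q_1',\dots)$, where
\begin{equation*}
d_0=q_0,\quad q_n'=d_n+e_n,\quad e_n'=e_n\frac{q_{n+1}}{q_n'},\quad d_{n+1}=d_n\frac{q_{n+1}}{q_n'},
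\end{equation*}
and the last $q'$ is the last $d$. Put $Z_i\coloneqq(f_i^{(0)},e_i^{(1)},f_{i+1}^{(1)},e_{i+1}^{(2)},\dots,f_{N-1}^{(N-1-i)})$. The equations~\eqref{eq:alg1} with $n-k=i$ form one dqd step, with $q_n^{(k)}$ in the role of $d$. Hence
\begin{equation}\label{eq:horner}
Z_{N-1}=(q_{N-1}),\qquad Z_i=\dqd(q_i,e_i,Z_{i+1}),\quad i=N-2,\dots,0,
\end{equation}
and $Z_0$ is the output.

We need two limits of the dqd step. Both follow from its definition, where $e_n'+d_{n+1}=q_{n+1}$ controls the trailing entries.
\begin{itemize}
\item[(D1)] If the array tends to $(0,y_1,\dots,y_m,0,\dots,0)$ with all $y_j>0$, then every $d_n$ tends to $0$ and the image tends to $(y_1,\dots,y_m,0,\dots,0)$.
\item[(D2)] If the array tends to $(1,0,\dots,1,0,c,0,\dots,0)$, where $c$ is a positive array of odd length, then the image tends to $(1,0,\dots,1,0,\dqd(c),0,\dots,0)$.
\end{itemize}

\subsection{Accumulation and amplification of rounding errors}

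Let $N=t+2r$ with $t\ge1$ and $r\ge2$. Take $c=(c_0,\dots,c_{2r-2})\coloneqq(s,1,s,\dots,1,s)$ and
\begin{equation*}
(q_n,e_n)=(1,\sigma)\quad(n<t),\qquad q_n=\sigma\quad(n\ge t),\qquad e_{t+j}=c_j.
\end{equation*}
We shall let $\sigma\to0$ first and then $s\to0$. Write $l=n-k-t$. Let the last operation that forms $e_n^{(k+1)}$ have the error $\delta_n^{(k)}=(-1)^{l+1}u$ if $l\ge1$, and let all other operations be exact.

The computed values satisfy~\eqref{eq:alg1} with an extra factor $\exp\beta_n^{(k)}$ in $e_n^{(k+1)}$. For Algorithm~1 we have $\beta_n^{(k)}=\delta_n^{(k)}$. For Algorithm~2 we have $\beta_0^{(k)}=0$ and
\begin{equation}\label{eq:beta}
\beta_n^{(k)}=\delta_n^{(k)}-\log\frac{q_{n-1}^{(k)}+e_{n-1}^{(k)}\exp\beta_{n-1}^{(k)}}{q_{n-1}^{(k)}+e_{n-1}^{(k)}}.
\end{equation}
In both cases $|\beta_n^{(k)}|\le Nu$, and $\beta_n^{(k)}=0$ for $l\le0$. Let $\sigma\to0$ along a sequence on which all $\beta_n^{(k)}$ converge.

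By (D1), the step $i=t+l\ge t$ of~\eqref{eq:horner} only shifts its array in the limit. Its extra factors fall on the entries descended from $c_{l+1},c_{l+3},\dots$, and there are $\lfloor(2r-1-l)/2\rfloor$ of these. Also $q_n^{(k)}/e_n^{(k)}\to0$ whenever $l\ge0$ and $n+k\le N-2$. For the factors in question, \eqref{eq:beta} therefore becomes $\beta_n^{(k)}=\delta_n^{(k)}-\beta_{n-1}^{(k)}$, whose solution is $(-1)^{l+1}lu$.

Thus the computed $Z_t$ tends to $(\bar c,0,\dots,0)$, where $\bar c_j/c_j$ does not depend on $s$, is at least $1$ for even $j$, and is at most $1$ for odd $j$. Put
\begin{equation*}
\Lambda(c)\coloneqq\frac{c_0c_2\cdots c_{2r-2}}{c_1c_3\cdots c_{2r-3}},\qquad \Gamma\coloneqq\log\frac{\Lambda(\bar c)}{\Lambda(c)}.
\end{equation*}
Then
\begin{equation}\label{eq:Gamma}
\frac{\Gamma}{u}=\begin{dcases}
\sum_{l=1}^{2r-2}\left\lfloor\frac{2r-1-l}{2}\right\rfloor=(r-1)^2&\text{for Algorithm 1},\\
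\sum_{l=1}^{2r-2}l\left\lfloor\frac{2r-1-l}{2}\right\rfloor\ge\frac{(r-1)^3}{2}&\text{for Algorithm 2}.
\end{dcases}
\end{equation}
By (D2), the computed output tends to $(1,0,\dots,1,0,\dqd^t(\bar c),0,\dots,0)$. The exact output has the same limit with $c$ in place of $\bar c$.

Now let $s\to0$. The first dqd step gives, entry by entry,
\begin{equation*}
\dqd(\bar c)\sim(\bar c_1,\bar c_2,\dots,\bar c_{2r-2},\Lambda(\bar c)).
\end{equation*}
In each later step $e_n=o(q_n)$, so that $q_n'\sim q_n$ and $e_n'\sim e_nq_{n+1}/q_n$. Therefore the computed $\hat e_{t+r-2}$ is asymptotic to
\begin{equation*}
\bar c_{2r-2}\left(\Lambda(\bar c)/\bar c_{2r-3}\right)^{t-1}.
\end{equation*}
The eigenvalues of the array $\bar c$ have product $\bar c_0\bar c_2\cdots\bar c_{2r-2}$, and $r-1$ of them tend to $\bar c_1,\bar c_3,\dots,\bar c_{2r-3}$. So the $(t+r)$th largest eigenvalue of the computed output is asymptotic to $\Lambda(\bar c)$. Comparison with the same formulas for $c$ proves the following.

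\begin{theorem}\label{thm:example}
Let $\eps=(1,\dots,1)$ and $N=t+2r$ with $t\ge1$, $r\ge2$. In the standard model, Algorithms~1 and~2 satisfy $\Errev\ge\Gamma$ and $\Err\ge(t-1)\Gamma$, with $\Gamma$ given by~\eqref{eq:Gamma}.
\end{theorem}

The choice $r=\lfloor N/3\rfloor$ gives the lower bounds in the first two rows of the table.

\subsection{Numerical example}

For $q=(1,2,3,4,5)$ and $e=(6,7,8,9)$, the recursion~\eqref{eq:horner} gives
\begin{equation*}
Z_3=\left(13,\tfrac{45}{13},\tfrac{20}{13}\right),\quad Z_2=\left(11,\tfrac{104}{11},\dots\right),\quad Z_1=\left(9,\tfrac{77}{9},\dots\right),\quad Z_0=\left(7,\tfrac{54}{7},\tfrac{620}{63},\dots\right),
\end{equation*}
in agreement with \cite[Section 2.3]{KMT}. For $N=200$, $r=75$ and $u=2^{-24}$, Theorem~\ref{thm:example} gives $\Err>0.015$ for Algorithm~1 and $\Err>0.59$ for Algorithm~2. These are worst cases within the model, on strongly graded data, and are not estimates of typical errors.

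\section{Lower bounds for tridiagonal--bidiagonal matrix pencil and any rational transformation}\label{sec:tri}

The idea is to compare how closely two eigenvalues can approach each other in the pencil and in the tridiagonal matrix. In the pencil, every index with $\epsilon_n=1$ weakens the coupling of two eigenvalues near $x$ by a factor $x$. A tridiagonal matrix has no such factor and must imitate it by very small entries. In the limits $s\to0$ below, implied constants may depend on $N$ and $\Phi$.

\subsection{Characteristic polynomial and nearly double zeros}

The matrix $xL_{\eps}-L_{\eps^*}R$ is tridiagonal. Its diagonal entries are $x-q_n-(1-\epsilon_{n-1})e_{n-1}$, where $e_{-1}=0$, and the product of its entries $(n,n+1)$ and $(n+1,n)$ is
\begin{equation*}
b_n(x)=e_n\bigl(\epsilon_nx+(1-\epsilon_n)q_n\bigr).
\end{equation*}
Define a tree $\mathcal T_{\eps}$ on vertices $v_n,w_n$ $(0\le n<N)$. An edge of weight $q_n$ joins $v_n$ to $w_n$. An edge of weight $e_n$ joins $v_{n+1}$ to $v_n$ if $\epsilon_n=1$, and to $w_n$ if $\epsilon_n=0$. Let $m_k$ be the sum, over all matchings with $k$ edges, of the product of their weights. Then
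\begin{equation}\label{eq:match}
p(x)=\sum_k(-1)^km_kx^{N-k},
\end{equation}
since both sides satisfy the same three-term recurrence in $N$.

This polynomial is irreducible over $\mathbb R(z)$. Indeed, two monic factors would be homogeneous polynomials in $(x,z)$, and each weight would occur in exactly one of them. The second coefficient of each factor would be minus the sum of its weights. Adjacent edges must lie in the same factor, because their product is absent from $m_2$. As the tree is connected, one factor is a power of $x$, contrary to $p(0)\ne0$.

Let $A$ be the symmetric adjacency matrix of $\mathcal T_{\eps}$ whose entries are the square roots of the weights. By~\eqref{eq:match}, $\varphi(y)\coloneqq\det(y-A)=p(y^2)$. The perturbation theorem for acyclic matrices~\cite{DG} says that multiplying one weight by $\exp\delta$ changes the logarithm of each ordered zero of $p$ by at most $|\delta|$. Thus the eigenvalues have condition number at most $2N-1$.

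If a real symmetric matrix $X$ has characteristic polynomial $P$, diagonalization shows that
\begin{equation*}
W_P(x)\coloneqq P'(x)^2-P(x)P''(x)=\|\adj(x-X)\|_F^2,\qquad x\in\mathbb R.
\end{equation*}
If the graph of $X$ is a tree, an entry of this adjugate is the product of the entries of $X$ along the corresponding path, times the characteristic polynomial of what remains after the path is deleted \cite[Chapter 4]{Godsil}. Apply this to $A$ and the path from $v_0$ to $v_{N-1}$, which leaves $\eta+1$ isolated vertices. For $x=y^2$ we get
\begin{equation}\label{eq:sep-pencil}
x\prod_{n=0}^{N-2}b_n(x)\le W_\varphi(y)=4xW_p(x)-2p(x)p'(x).
\end{equation}

For a tridiagonal matrix depending on $x$, let $D_{i,j}$ be its principal minor on the indices $i,\dots,j$, with empty minors equal to $1$. If $J$ is symmetric tridiagonal with off-diagonal entries $\hat b_n^{1/2}$ and characteristic polynomial $P$, the same formula for $x-J$ gives
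\begin{equation}\label{eq:sep-matrix}
2\,(D_{0,i-1}D_{j+1,N-1})^2\,\hat b_i\cdots\hat b_{j-1}\le W_P(x),\qquad i<j.
\end{equation}
For bounded data and bounded $x$, the right-hand sides of \eqref{eq:sep-pencil} and~\eqref{eq:sep-matrix} are $O(|p|+|p'|)$ and $O(|P|+|P'|)$, respectively.

For estimates in the opposite direction, we use Euler's identity for continuants. Let $D=D_{0,N-1}$, and let $B$ be $b_i\cdots b_{j-1}$ for the pencil or $\hat b_i\cdots\hat b_{j-1}$ for $x-J$. Then
\begin{equation*}
D\,D_{i+1,j-1}=D_{0,j-1}D_{i+1,N-1}-D_{0,i-1}D_{j+1,N-1}B.
\end{equation*}
Call a common real zero $x_0$ of $D_{0,j-1}$ and $D_{i+1,N-1}$ an \emph{$(i,j)$-crossing}. The first product on the right has a double zero there. If the data and $x_0$ are bounded and $D_{i+1,j-1}(x_0)$ stays away from $0$, it follows that at $x_0$
\begin{equation}\label{eq:cross}
D=-\frac{D_{0,i-1}D_{j+1,N-1}}{D_{i+1,j-1}}B,\qquad |D|+|D'|=O(|B|+|B'|).
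\end{equation}

\subsection{Limits of a rational transformation}\label{sec:limit}

Call a positive function $F$ on the positive orthant \emph{$K$-tame} if it agrees with a rational function on a dense open set and $|\log F(z)-\log F(z')|\le K\rho(z,z')$. Let $z(s)$ be obtained from $z$ by multiplying a fixed set of coordinates by $s$. We claim that, locally uniformly in $z$,
\begin{equation}\label{eq:limit}
F(z(s))\sim s^\nu F_0(z)\quad(s\to0),\qquad |\nu|\le K,\quad F_0\text{ is $K$-tame}.
\end{equation}
Expanding the numerator and denominator in $s$ gives an integer $\nu$, a rational $F_0$, and convergence on a dense open set. The functions $\log(s^{-\nu}F(z(s)))$ are all $K$-Lipschitz. Hence they converge locally uniformly everywhere, and their limit is $K$-Lipschitz. Finally, $\rho(z(s),z)\le|\log s|$ gives $|\nu|\le K$.

Let $\Phi$ be a rational isospectral transformation with $K=K(\Phi)<\infty$. The matrix $\hat T$ is similar to the symmetric tridiagonal matrix $J$ with diagonal entries $\hat q_n+\hat e_{n-1}$ and squared off-diagonal entries $\hat b_n=\hat q_n\hat e_n$. All these functions are $2K$-tame.

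As $s\to0$ the spectrum stays bounded, so their exponents $\nu$ are nonnegative and $J(z(s))$ converges. The limit splits into unreduced blocks exactly where the exponent of $\hat b_n$ is positive. These positions do not depend on $z$. Each block has tame or identically zero entries, a characteristic polynomial in $\mathbb R(z)[x]$, and simple eigenvalues for \emph{every} positive $z$. We may take such a limit again within a block.

\subsection{Condition number}

Let $r\ge1$ and $4r<N$, and suppose that $h\coloneqq\eta_{N-2r}-\eta_{2r}\ge1$.

\paragraph{Reduction to a subtree}
In $\mathcal T_{\eps}$, keep the part with indices $2r\le n<N-2r$. Keep also two paths of $2r$ edges that leave it through $e_{2r-1}$ and $e_{N-2r-1}$ and run towards $v_0$ and $v_{N-1}$, respectively. This subtree is $\mathcal T_{\tilde{\eps}}$, of order $\tilde N=N-2r$, where
\begin{equation*}
\tilde{\eps}=(\underbrace{0,\dots,0}_{r},\epsilon_{2r},\dots,\epsilon_{N-2r-1},\underbrace{0,\dots,0}_{r-1}).
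\end{equation*}
Send all other weights to zero as in Section~\ref{sec:limit}. By~\eqref{eq:match}, $p$ tends to $x^{2r}\tilde p$, where $\tilde p$ is the polynomial of the subtree. Since $\tilde p$ is irreducible, a single block $\tilde J$ of the limit has characteristic polynomial $P=x^\kappa\tilde p$. Its eigenvalues are simple, so $\kappa\le1$.

In the rest of this argument, $q_n,e_n,b_n$ refer to the pencil of $\tilde{\eps}$, and $\hat b_n$ refers to $\tilde J$. The other coordinates of $z$ remain as parameters.

Take a second limit, multiplying by $s$ the first $r$ and the last $r$ of the $q_n$, and the $e_n$ with $r-1\le n\le\tilde N-r-1$. The other $\tilde N-2$ weights $\zeta_1,\dots,\zeta_{\tilde N-2}$ lie on disjoint edges. Hence
\begin{equation}\label{eq:second}
P(x)\to x^{2+\kappa}\prod_a(x-\zeta_a),\qquad \prod_nb_n(x)\asymp s^{\tilde N}\quad\text{for $x$ near }1.
\end{equation}
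The second relation holds because $b_{r-1}\asymp s^2$ and every other $b_n\asymp s$. Let $\hat b_n\asymp s^{\nu_n}$, so that $0\le\nu_n\le2K$.

\paragraph{The sum of the exponents is large}
Before scaling, let all coordinates be $1$, except $q_0=\alpha\in[1/2,2]$. Consider the pencil with $(i,j)=(r-1,\tilde N-r)$. Both $D_{0,j-1}$ and $D_{i+1,\tilde N-1}$ tend to $x(x-1)^{\tilde N-r-1}$. Each therefore has one small zero, which is real, continuous in $\alpha$, and asymptotic to the product of all its zeros.

For the first minor this product is $q_0\cdots q_{j-1}=\alpha s^r$. For the second, choose $l$ with $\tilde\epsilon_l=1$. Since $b_l(0)=0$, its value at $0$ is $D_{r,l}(0)D_{l+1,\tilde N-1}(0)$. So the product of its zeros is $(1+o(1))q_{l+1}\cdots q_{\tilde N-1}\sim s^r$.

By the intermediate value theorem, for every small $s$ some $\alpha$ gives a crossing $x_0\sim s^r$. There $|D_{i+1,j-1}|\to1$, and $B$ is $x^h$ times a bounded coefficient. By~\eqref{eq:cross}, $|P(x_0)|+|P'(x_0)|=O(s^{r(h-1)})$. Now \eqref{eq:sep-matrix}, for the first and last indices of $\tilde J$, yields
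\begin{equation}\label{eq:sum-large}
\sum_n\nu_n\ge r(h-1).
\end{equation}

\paragraph{All but six exponents have a small sum}
The characteristic polynomial of each block of $\lim\tilde J$ is a product of a fixed collection of the linear factors in~\eqref{eq:second}. Its zeros are simple even when all $\zeta_a$ are equal. So it contains at most one factor $x-\zeta_a$. At most three blocks contain the factor $x$, and all others are $1\times1$ blocks $(\zeta_a)$. The latter form at most four runs of consecutive indices.

Let $i<j$ be the ends of a run, with blocks $(\zeta_a)$ and $(\zeta_b)$. Before scaling, take $\zeta_a\in[1/2,2]$, $\zeta_b=1$, and all other coordinates equal to $3$. The two minors of $x-\tilde J$ that define an $(i,j)$-crossing have simple zeros tending to $\zeta_a$ and to $1$, respectively. For every small $s$, some $\zeta_a$ therefore gives a crossing $x_0$. We have $x_0\to1$ and $|D_{i+1,j-1}(x_0)|\to2^{j-i-1}$. Combining \eqref{eq:sep-pencil}, \eqref{eq:second} and~\eqref{eq:cross}, we find
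\begin{equation*}
s^{\tilde N}=O(|P(x_0)|+|P'(x_0)|)=O(\hat b_i\cdots\hat b_{j-1}).
\end{equation*}
Thus $\nu_i+\dots+\nu_{j-1}\le\tilde N$. A positive $\nu_n$ that is not inside a run borders one of the blocks containing the factor $x$, and there are at most six such $n$. Consequently
\begin{equation}\label{eq:sum-small}
\sum_n\nu_n\le4\tilde N+12K.
\end{equation}

\paragraph{Rounding errors}
Suppose that $\Phi$ is computed without subtraction. The logarithmic derivative of an operation with respect to either operand has modulus at most $1$, so $K<\infty$. For an output $F$ produced by an operation, put $S_g=\partial\log F/\partial\delta_g$ at $\delta=0$, where $g$ runs over the operations. The chain rule gives
\begin{equation*}
\sum_i\left|\frac{\partial\log F}{\partial\log z_i}\right|\le2\sum_g|S_g|.
\end{equation*}
For an output that is an input or a constant, the left side is at most $1$. The supremum of the left side over all $z$ and all outputs is $K$. The choice $\delta_g=u\operatorname{sgn}S_g$ produces the error $u\sum_g|S_g|+o(u)$.

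Together with \eqref{eq:sum-large} and~\eqref{eq:sum-small}, this proves the main result.

\begin{theorem}\label{thm:main}
Let $\Phi$ be any rational isospectral transformation from the positive pencils of type $\eps$ to positively factored tridiagonal matrices. For every integer $r\ge1$ with $4r<N$,
\begin{equation*}
K(\Phi)\ge\frac{r(\eta_{N-2r}-\eta_{2r}-1)-4(N-2r)}{12}.
\end{equation*}
In particular, $K(\Phi)\ge\eta^2/192-N/3$. Every subtraction-free algorithm for $\Phi$ satisfies $\liminf_{u\to0}\Err/u\ge(K(\Phi)-1)/2$ in the standard model.
\end{theorem}

The first bound is trivial for $h=0$, and the second for $\eta<8$. For $\eta\ge8$ the second follows from $r=\lfloor\eta/8\rfloor$, since $r(h-1)\ge r(\eta-4r)\ge\eta^2/16-4$.

\subsection{Number of operations}

Let $\eps=(1,\dots,1)$ and $K(\Phi)<\infty$. Put $e_n=s$ for all $n$. Then $p\to\prod_n(x-q_n)$, and as above all blocks of $\lim J$ have order one. So there is a permutation $\pi$, independent of $q$, such that the diagonal entry of $J$ with index $\pi(n)$ tends to $q_n$. Also $\hat b_n\asymp s^{\nu_n}$ with $\nu_n>0$.

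Fix $i<j$ and a point with $q_i=q_j=\xi$ and $q_l\ne\xi$ for all other $l$. Let $i'<j'$ be $\pi(i),\pi(j)$ in increasing order, and put
\begin{equation*}
B\coloneqq(\xi s)^{j-i},\quad \hat B\coloneqq\hat b_{i'}\cdots\hat b_{j'-1},\quad
\omega\coloneqq\prod_{l\notin[i,j]}(\xi-q_l),\quad \hat\omega\coloneqq\prod_{\pi(l)\notin[i',j']}(\xi-q_l).
\end{equation*}
Changing $q_i$ by $o(1)$ produces an $(i,j)$-crossing $x_0\to\xi$ of the pencil. By~\eqref{eq:limit}, this changes $\hat B$ only by a factor $1+o(1)$. At the crossing $p''\sim2\omega D_{i+1,j-1}$, so \eqref{eq:cross} gives $W_p(x_0)\sim2\omega^2B$. By~\eqref{eq:sep-matrix}, $\hat\omega^2\hat B\le(1+o(1))\omega^2B$.

Another such change produces an $(i',j')$-crossing of $x-J$. There $W_p\sim2\hat\omega^2\hat B$ and $pp'=O(\hat B^2)$, so $W_\varphi\sim8\xi\hat\omega^2\hat B$. Eight entries of $\adj(y-A)$ connect $\{v_i,w_i\}$ with $\{v_j,w_j\}$. By the path formula, the square of each is asymptotic to $\xi\omega^2B$. This gives the reverse inequality, and hence
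\begin{equation}\label{eq:coupling}
\hat\omega^2\hat B\sim\omega^2B.
\end{equation}

Comparing exponents, we get $\nu_{i'}+\dots+\nu_{j'-1}=j-i$ for all $i<j$. Thus $n\mapsto\sum_{l<\pi(n)}\nu_l$ is an isometry into the real line, and $\pi$ is the identity or the reversal. In either case, $j=N-1-i$ implies $(i',j')=(i,j)$ and $\hat\omega=\omega$.

Restrict to inputs with $q_{N-1-i}=q_i$, and set the middle $q$ equal to $1$ if $N$ is odd. Then \eqref{eq:coupling} says that
\begin{equation*}
F_i(q,s)\coloneqq s^{-(N-1-2i)}\prod_{n=i}^{N-2-i}\hat b_n\to q_i^{N-1-2i},\qquad 0\le i<\lfloor N/2\rfloor.
\end{equation*}
The $F_i$ are rational, so they are holomorphic at $(q,0)$ for all complex $q$ outside a hypersurface. For generic $a_i$, the system $q_i^{N-1-2i}=a_i$ has $(N-1)!!$ nondegenerate solutions, all outside that hypersurface. By the implicit function theorem, they persist as solutions of $F_i(q,s)=a_i$ for a small fixed $s>0$.

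Strassen's degree bound (\cite{Strassen73}; see \cite[Chapter 8]{BCS}) states that if rational functions $F_i$ can be computed with $\ell$ nonscalar multiplications and divisions, then a system $F_i=a_i$ has at most $2^\ell$ isolated complex solutions. Our $F_i$ cost at most $2N$ such operations more than $\Phi$. We have proved the following.

\begin{theorem}\label{thm:cost}
Let $\eps=(1,\dots,1)$. Every algorithm without branching that computes an isospectral transformation of finite condition number uses at least
\begin{equation*}
\log_2\bigl((N-1)!!\bigr)-2N=\tfrac12N\log_2N-O(N)
\end{equation*}
nonscalar multiplications and divisions. This applies to every subtraction-free algorithm for an isospectral transformation.
\end{theorem}

If subtraction is allowed, known techniques attain this order. By~\eqref{eq:horner}, the matrix $\hat T$ of Algorithm~1 is the product, in reverse order, of the bidiagonal factors of $(q_0,e_0,Z_1)$. Its trailing submatrix of order $N-1$ therefore has the minor $D_{1,N-1}$ of the pencil as its characteristic polynomial. So $\hat T$ is given by the continued fraction of $D_{1,N-1}/p$. Fast polynomial arithmetic and the Knuth--Sch\"onhage algorithm compute it with $O(N\log N)$ nonscalar operations~\cite{Strassen83}.

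\section{Upper bounds for Hessenberg--bidiagonal matrix pencil}\label{sec:hes}

\subsection{Sequence of LU factorizations and condition number}

Consider the pencil $(L_{\eps^*}^{(0)}R^{(M-1)}\cdots R^{(0)},L_{\eps}^{(0)})$ with positive parameters, and set $\epsilon_{N-1}=e_{N-1}=0$. Step $k$ of Algorithm~3 maps $(q,e)=(q^{(k)},e^{(k)})$ to $(q',e')=(q^{(k+M)},e^{(k+1)})$. We write it as a chain of \emph{moves}
\begin{equation}\label{eq:move}
g_n=c_n+e_n,\qquad d_{n+1}=c_n\frac{f_{n+1}}{g_n},\qquad e_n'=e_n\frac{f_{n+1}}{g_n},\qquad n=0,\dots,N-2,
\end{equation}
connected by
\begin{equation*}
(c_n,f_n,q_n')=\begin{cases}(d_n,q_n,g_n)&\text{if }\epsilon_n=0,\\(q_n,g_n,d_n)&\text{if }\epsilon_n=1,\end{cases}
\qquad d_0=f_0,\quad f_{N-1}=q_{N-1},\quad q_{N-1}'=d_{N-1}.
\end{equation*}
The outputs are $\hat q_n^{(j)}=f_n^{(j+\eta_nM)}$ for $0\le j<M$ and $\hat e_n=e_n^{(\eta_{n+1}M)}$. Denote this map by $\Phi_{\eps}$, and define $K$ and $\Err$ for it as before.

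In~\cite{KMT} the denominator of $e_n'$ is evaluated as $q_n'+\epsilon_ne_{n-1}'$, which equals $g_n$ in exact arithmetic. We call the version that uses $g_n$ itself \emph{Algorithm~$3'$}. For $M=1$, Algorithm~3 is Algorithm~2. If also $\eps=(1,\dots,1)$, Algorithm~$3'$ is Algorithm~1.

We take two facts from \cite[Section 4]{KMT}. The output is a factored Hessenberg matrix with the eigenvalues of the pencil. Also, the unit lower triangular matrices $G^{(k)}\coloneqq(L_{\eps}^{(k)})^{-1}L_{\eps^*}^{(k)}$ satisfy $R^{(k)}G^{(k)}=G^{(k+1)}R^{(k+M)}$.

Put $U_k\coloneqq R^{(k-1)}\cdots R^{(0)}$ and $C\coloneqq G^{(0)}U_M$. By induction, $U_kC=G^{(k)}U_{k+M}$. For $k=j+tM$ with $0\le j<M$, we obtain, as for the classical LR algorithm,
\begin{equation*}
U_jC^t=G^{(j)}G^{(j+M)}\cdots G^{(k-M)}U_k.
\end{equation*}
The leading principal minor of order $n$ of this matrix is
\begin{equation*}
\tau_n^{(k)}=\prod_{l<k}Q_n^{(l)},\qquad Q_n^{(l)}\coloneqq\prod_{i<n}q_i^{(l)}.
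\end{equation*}
On the other hand, $G^{(0)}$ is a product of elementary bidiagonal matrices, one for each entry $e_n^{(0)}$. So $U_jC^t$ is a product of nonnegative bidiagonal matrices, in which each input occurs at most $\lceil k/M\rceil$ times. Every nonzero minor of a bidiagonal matrix is a product of distinct entries. By the Cauchy--Binet formula, $\tau_n^{(k)}$ is a polynomial with nonnegative coefficients, of degree at most $\lceil k/M\rceil$ in each input. Each of its logarithmic derivatives therefore lies in $[0,\lceil k/M\rceil]$.

For both values of $\epsilon_n$, \eqref{eq:move} gives $d_{n+1}/f_{n+1}=(d_n/f_n)(q_n/q_n')$. Hence $d_n/f_n=Q_n^{(k)}/Q_n^{(k+M)}$, and
\begin{equation*}
f_n^{(k)}=\frac{Q_{n+1}^{(k+\epsilon_nM)}}{Q_n^{(k)}}=\frac{\tau_{n+1}^{(k+\epsilon_nM+1)}\tau_n^{(k)}}{\tau_{n+1}^{(k+\epsilon_nM)}\tau_n^{(k+1)}},\qquad
g_n^{(k)}=\frac{Q_{n+1}^{(k+M)}}{Q_n^{(k+(1-\epsilon_n)M)}}.
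\end{equation*}
Multiplying the ratios $f_{n+1}/g_n$ over the steps gives
\begin{equation*}
e_n^{(k)}=e_n^{(0)}\frac{\theta_n^{(k)}}{\theta_n^{(0)}},\qquad
\theta_n^{(k)}\coloneqq\frac{\tau_{n+2}^{(k+\epsilon_{n+1}M)}\tau_n^{(k+(1-\epsilon_n)M)}}{\tau_{n+1}^{(k)}\tau_{n+1}^{(k+M)}}.
\end{equation*}
Let $F$ be $f_n^{(k)}$ with $k<(\eta+1)M$, or $e_n^{(k)}$ with $k\le\eta M$. Counting degrees in these formulas shows that, for every input $z_i$,
\begin{equation}\label{eq:sens}
\left|\frac{\partial\log F}{\partial\log z_i}\right|\le2\eta+4.
\end{equation}
There are fewer than $(M+1)N$ inputs, so $K(\Phi_{\eps})\le2(M+1)N(\eta+2)$.

If cost is disregarded, each $\tau$ can be evaluated from its monomials. A monomial needs $O(MN(\eta+2))$ multiplications. There are at most $(\eta+3)^{(M+1)N}$ monomials, so their pairwise summation also has depth $O(MN(\eta+2))$. This subtraction-free algorithm has $\Err=O(MN(\eta+2))u$.

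\subsection{Rounding errors}\label{sec:round}

Consider one computed step of Algorithm~$3'$. Multiplications by $\epsilon_n$ or $1-\epsilon_n$ and additions of zero are not performed. Apply each move exactly to its computed operands. The results are within distance $3u$ of the computed ones.

Moves $n-1$ and $n$ share one quantity, namely $d_n$ if $\epsilon_n=0$ and $f_n$ if $\epsilon_n=1$. Its two copies now differ by at most $3u$. Multiply the triple $(f_n,d_n,e_{n-1}')$ of move $n-1$ by a common factor that makes the copies agree. This leaves move $n-1$ exact. The other two members of the triple are not shared, and no triple $(c_n,e_n,g_n)$ is ever changed. So the computed step is an exact step whose inputs are perturbed by at most $3u$ and whose outputs are perturbed by at most $6u$.

For Algorithm~3, let $\gamma_n$ be the distance between the computed denominator of $e_n'$ and the computed $g_n$. It vanishes if $n=0$ or $\epsilon_n=0$. Otherwise the denominator is the rounded value of $d_n+e_{n-1}'$. Its two terms are within $2u+\gamma_{n-1}$ of $c_{n-1}f_n/g_{n-1}$ and $e_{n-1}f_n/g_{n-1}$, whose sum is within $u$ of $f_n=g_n$. Hence $\gamma_n\le\gamma_{n-1}+4u$, and the outputs $e_n'$ receive a further perturbation of at most $4Nu$.

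In each step, the perturbations before and after thus have sizes that add up to at most
\begin{equation}\label{eq:gamma}
\gamma\coloneqq\begin{cases}9u&\text{for Algorithm }3',\\(4N+9)u&\text{for Algorithm }3,\end{cases}
\end{equation}
and each acts on $2N-1$ variables. The recurrence does not depend on $k$, so \eqref{eq:sens} also bounds the derivatives of an output with respect to the variables at any earlier time. Adding the contributions of at most $(\eta+1)M$ steps, and the last rounding in $f_n$, gives
\begin{equation*}
\Err\le u+(\eta+1)M(2N-1)(2\eta+4)\gamma.
\end{equation*}

For the eigenvalues, let $M=1$ and $\eta\ge1$. Let $m$ be the least index with $\epsilon_m=1$, and let $\eps'$ be $\eps$ with this entry replaced by $0$. The moves $n\ge m$ do not depend on the others. Let $S$ perform only these moves, store $g_m$ in place of $q_m$, and keep the entries of smaller index. The description of the outputs shows that $\Phi_{\eps}=\Phi_{\eps'}\circ S$. Hence $S$ maps pencils of type $\eps$ isospectrally to pencils of type $\eps'$.

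It follows that $\Phi_{\eps}$ is a composition of $\eta$ such maps. The analysis of one step applies to each of them. By the perturbation theorem~\cite{DG} quoted above, each changes the logarithm of an eigenvalue by at most $(2N-1)\gamma$. We collect these bounds.

\begin{theorem}\label{thm:upper}
For all $M$, $N$ and $\eps$, the map $\Phi_{\eps}$ on positive inputs satisfies $K(\Phi_{\eps})\le2(M+1)N(\eta+2)$. In the standard model, with $\gamma$ as in~\eqref{eq:gamma}, Algorithms~3 and~$3'$ satisfy
\begin{equation*}
\Err\le4MN(\eta+2)^2\gamma,
\end{equation*}
and $\Errev\le2N\eta\gamma$ if $M=1$. If cost is disregarded, some subtraction-free algorithm computes $\Phi_{\eps}$ with $\Err=O(MN(\eta+2))u$.
\end{theorem}

\section{Conclusion}

When a fixed positive fraction of the $\epsilon_n$ equal $1$, the least condition number of a rational isospectral transformation to positively factored tridiagonal matrices has order $N^2$. The map of~\cite{KMT} is then optimal up to a constant factor. For $\eps=(1,\dots,1)$, its evaluation loses $3\log_{10}N+O(1)$ decimal digits in the worst case of the standard model with Algorithm~1, and $4\log_{10}N+O(1)$ with Algorithm~2. Using $f_n$ as the denominator whenever $\epsilon_n=1$ removes this difference.

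Several questions remain open. We do not know whether a subtraction-free algorithm of polynomial cost can attain $\Err=O(N^2)u$. For subtraction-free algorithms, there is a gap between the $\Omega(N\log N)$ operations of Theorem~\ref{thm:cost} and the $O(N^2)$ operations of Algorithm~1. Finally, the proofs in Section~\ref{sec:tri} use rationality and the symmetric form of the target, so they do not cover algorithms with branching or Hessenberg targets with $M\ge2$.

\end{document}
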